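# Model-free source seeking beyond the extremum: practical exponential convergence of a unicycle to the point sources of an analytic field

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents a source seeking law that brings a unicycle to a source of the measured field even when no source lies at an extremum. The vehicle turns at a constant rate, carries one scalar sensor, and does not measure its position. The field comes from finitely many point sources above the plane of motion. It is assumed to be an unknown entire function of the position and of the logarithms of the distances to the sources, with a true singularity at each source. This class contains superposed lamps, dipoles and wind-blown plumes with an arbitrary entire background. The law cascades $N$ high-pass filters, squares their output, and demodulates it. We prove that, for a small dither and large $N$, the result approximates the slope of the distance to the nearest source, whatever the strengths and radiation laws are. For generic source positions, the vehicle then converges practically exponentially to the point beneath a source, from an open set of initial positions of full measure. The basins and the rate depend only on the gains and the geometry. The required filter order and frequencies, and the admissible noise level, depend on the field. For inverse-square sources, the local error of the center of oscillation decreases geometrically in $N$.

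**Keywords:** Source Seeking, Extremum Seeking, Unicycle, Exponential Convergence, Higher-order Lie Brackets, Multiple Sources, Light Source Seeking.

## 1. Introduction

Extremum seeking control (ESC) optimizes an unknown function by perturbing its argument and correlating the measured response with the perturbation. When the argument is the position of a vehicle and the function is a physical signal, the method is called source seeking. A standard vehicle model is the unicycle with constant angular velocity and controlled forward velocity (Zhang et al., 2007; Dürr et al., 2013).

Much recent work concerns the speed and accuracy of convergence. Newton-based designs remove the dependence of the rate on the Hessian (Todorovski and Krstić, 2023), and unbiased designs remove the residual oscillation (Yilmaz et al., 2024). Higher-order Lie brackets (Pokhrel and Eisa, 2023) give exponential rates at flat minima (Grushkovskaya and Eisa, 2026a,b). Palanikumar et al. (2025) brought this last idea to the unicycle. They used a third-order bracket for a quartic field and tested the design on a robot seeking a lamp.

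All of these results take the extremum as the target, but the extremum of a physical field need not mark a source. Wind moves the ground-level maximum of a plume away from the stack. Nearby lamps merge into one bright spot, and a weak emitter next to a strong one may produce no local extremum. A flat extremum can itself be the result of such merging: Section 4.1 gives six lamps whose field has a quartic extremum at a point with no lamp above it.

**Motivation and Contribution.** Higher-order brackets show that a dithering vehicle has access to high derivatives of the field. We ask whether these derivatives can lead it to the sources themselves, without a parametric model. For the analytic point-source fields of Assumption 1, they can. The reason is that a source produces a complex singularity of the field along the line of motion, and the nearest singularity dominates the high derivatives. We prove the following.

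- A filter, a square and a demodulator turn the scalar measurement into an approximate difference quotient of the distance to the nearest source. The singularities may be poles, branch points or essential singularities (Theorem 1).
- For generic source positions, the resulting limit system converges exponentially to the point beneath a source from almost every initial position, for all gains and turning rates (Theorem 2).
- With suitable field-dependent tuning, the closed loop inherits this convergence for all $t\ge0$, up to any prescribed residual error (Theorem 3).

To our knowledge, this is the first model-free source seeking law with such a guarantee for sources that are not extrema. Source term estimation also targets the emitters, but it fits a dispersion model to measurements taken at known positions (Hutchinson et al., 2017).

The analytic idea has a long history. The dominance of the nearest pole in high derivatives underlies the shire theorem of Pólya (1922). That theorem was extended to algebraic singularities by Prather and Shaw (1982), and Hägg and Shapiro (2026) treat a class of essential singularities. Complex singularities have been traced through Fourier coefficients (Sulem et al., 1983) and used for offline source recovery (Baratchart et al., 2006). High derivatives are used to separate anomalies in geophysics (Hsu et al., 1996). The contribution here is a feedback law built on this principle, an estimate that is uniform in the pose of the vehicle, and the stability analysis.

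## 2. Brief Background

We consider the unicycle
$$
\dot x=\mathrm v\,u(t),\qquad u(t)=(\cos\Omega t,\ \sin\Omega t)^\top, \tag{1}
$$
with position $x\in\mathbb R^2$, forward velocity $\mathrm v$, turning rate $\Omega>0$, and period $T=2\pi/\Omega$. The sensor reads a real field $J(x)$. For a frozen heading $u$, bracketing the vector field $Ju$ with $u$ a total of $l$ times gives $\pm(\partial_u^lJ)u$. The design of Palanikumar et al. (2025) approximates the Lie bracket system
$$
\dot{\bar x}=-k\,\partial_u^3J(\bar x)\,u,\qquad k>0. \tag{2}
$$

Let there be $n\ge1$ sources at heights $h_j>0$ above distinct points $p_j\in\mathbb R^2$. Put
$$
\rho_j(x)=\sqrt{(x-p_j)^\top M(x-p_j)+h_j^2},\qquad \rho=\min_j\rho_j .
$$
The matrix $M$ is symmetric positive definite. For $M=I$, $\rho_j$ is the distance to source $j$. Other choices describe an anisotropic medium.

For a unit vector $u$, let $m=\sqrt{u^\top Mu}$. The polynomial $\rho_j^2$ factors along the line of motion as
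$$
\rho_j^2(x+su)=m^2(s-s_j)(s-\bar s_j),\qquad \operatorname{Re}s_j=\frac{u^\top M(p_j-x)}{m^2},\quad \operatorname{Im}s_j>0. \tag{3}
$$
For complex $s$, it takes values in $(-\infty,0]$ exactly on two vertical slits, one going up from $s_j$ and one going down from $\bar s_j$. Its principal logarithm is holomorphic off these slits.

**Assumption 1.**

- **A1.1)** $J(x)=F\big(x,\log\rho_1(x),\dots,\log\rho_n(x)\big)$ for an entire function $F$ on $\mathbb C^{2+n}$. Thus the *profile* $s\mapsto J(x+su)$ is holomorphic off the slits.
- **A1.2)** Almost every heading is admissible. Here $u$ is *admissible* if the numbers $u^\top Mp_j$ are distinct and, for every $x$ and $j$, the profile has no holomorphic extension to a neighborhood of $s_j$.
- **A1.3)** $\rho_i(p_j)\ne h_j$ whenever $i\ne j$.

We call source $j$ *exposed* if it is the nearest source at its own ground point, that is, if $\rho_i(p_j)>h_j$ for all $i\neq j$.

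**Remark 1.** The controller knows none of $n,F,M,p_j,h_j$. Assumption A1.1 does not require the contributions of the sources to add. Assumption A1.2 says that every listed source is really present. Since $J$ is real, the profile is singular at $s_j$ exactly when it is singular at $\bar s_j$. Assumption A1.3 excludes a tie and is generic. A lowest source is always exposed. If all heights are equal, then A1.3 holds and every source is exposed.

**Lemma 1.** *Let*
$$
J(x)=J_0(x)+\sum_{j=1}^nA_j\big(x,\rho_j(x)\big)\,\rho_j(x)^{-r_j},\qquad r_j>0, \tag{4}
$$
*where $J_0$ and the $A_j$ are entire and real for real arguments. Suppose that $A_j(\cdot,0)$ does not vanish identically on the conic $\{\rho_j^2=0\}\subset\mathbb C^2$, for each $j$. Then A1.1 and A1.2 hold.*

**Proof.** Writing powers of $\rho_j$ as exponentials gives A1.1. Each conic is biholomorphic to $\mathbb C\setminus\{0\}$, so $A_j(\cdot,0)$ has at most countably many zeros on it. The point $x+s_ju$ lies on the conic, and its imaginary part determines $u$. Hence, for all but countably many $u$, the numbers $u^\top Mp_j$ are distinct and $A_j(x+s_ju,0)\ne0$ for all $x$ and $j$. For such $u$, the $j$th term of (4) is unbounded at $s_j$, while the other terms are holomorphic there. ∎

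The class (4) contains inverse-square and Lambertian lamps, with or without exponential absorption, as well as dipoles. It contains the steady advection–diffusion plume $e^{w^\top(x-p_j)-k\rho_j}/\rho_j$, where $w$ is determined by a constant wind. It also contains the standing wave $\cos(k\rho_j)/\rho_j$, which has infinitely many local extrema.

## 3. Main Results: Proposed Design and Stability Analysis

### 3.1 Proposed Design

Let $y_0=J(x)+\nu(t)$ be the measurement, where $\nu$ is bounded measurable noise. We propose the law
$$
\begin{aligned}
&y_l=y_{l-1}-\phi_l,\qquad \dot\phi_l=\Lambda\omega\,y_l\quad(l=1,\dots,N),\qquad z=\Lambda^Ny_N,\\
&\dot P=\sqrt\omega\,\big(z^2\cos\omega t-P\big),\qquad \dot Q=\sqrt\omega\,\big(z^2-Q\big),\\
&\mathrm v=-a\omega\sin\omega t+c\,P/Q,
\end{aligned} \tag{5}
$$
with $\phi_l(0)=0$, $P(0)=0$ and $Q(0)=1$. The parameters are $a,c,\Lambda>0$, $N\ge1$ and $\omega\ge2\Omega$. The quantities $Q\pm P$ stay positive, so $|P|<Q$. The velocity is therefore bounded, and solutions exist for all $t\ge0$.

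The dither produces the displacement
$$
q(t)=\frac{a\omega}{\omega^2-\Omega^2}\big(\omega\cos(\omega t)\,u-\sin(\omega t)\,\dot u\big)=a\cos(\omega t)\,u+O(1/\omega).
$$
It satisfies $\dot q=-a\omega\sin(\omega t)u$ and $\|q\|\le4a/3$. The center of oscillation $\xi=x-q$ therefore obeys
$$
\dot\xi=c\,(P/Q)\,u,\qquad \|\dot\xi\|\le c. \tag{6}
$$

For a frozen center $x$ and heading $u$, the sensor reads
$$
Y(\theta)=J(x+a\cos\theta\,u),\qquad \theta=\omega t .
$$
For large $\Lambda$, the filters differentiate $Y$ approximately $N$ times. We will show that $P/Q$ then approximates
$$
G_N(x,u)=\frac{\int_0^\pi Y^{(N)}(\theta)^2\cos\theta\,d\theta}{\int_0^\pi Y^{(N)}(\theta)^2\,d\theta}. \tag{7}
$$
For admissible $u$, the periodic function $Y$ is not constant, so the denominator is positive.

**Remark 2.** The Fourier coefficients of $Y$ satisfy $\hat Y_l=(a/2)^l\,\partial_u^lJ(x)/l!+O(a^{l+2})$ for $l\ge0$, and
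$$
G_N=\frac{\sum_{l\ge1}l^N(l+1)^N\,\hat Y_l\hat Y_{l+1}}{\sum_{l\ge1}l^{2N}\,\hat Y_l^2}.
$$
Thus (2) follows a single bracket, whereas (5) follows the correlation between consecutive brackets of high order.

### 3.2 The Demodulated Signal

Define the mean distance from source $j$ to the two ends of the stroke, and the corresponding difference quotient:
$$
\sigma_j=\frac{\rho_j(x-au)+\rho_j(x+au)}2,\qquad
\chi_j=\frac{\rho_j(x-au)-\rho_j(x+au)}{2am}=-\frac{u^\top M(x-p_j)}{m\,\sigma_j}. \tag{8}
$$
Neither quantity involves $F$. We write $\operatorname{co}$ for the convex hull.

**Theorem 1.** *Let A1.1 hold, and let $a,\epsilon>0$. Let $D\subset\mathbb R^2$ be compact, and let $\mathcal A$ be a compact set of admissible headings. Then, for all sufficiently large $N$ and all $(x,u)\in D\times\mathcal A$,*
$$
\operatorname{dist}\Big(G_N(x,u),\ \operatorname{co}\big\{\chi_j:\ \sigma_j<\min_i\sigma_i+\epsilon\big\}\Big)\le\epsilon .
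$$

The proof needs a lower bound on $Y^{(N)}$ for every large $N$, uniformly in the pose. The Cauchy–Hadamard formula gives such a bound only along a subsequence and at a fixed pose. The next lemma supplies the rest.

Let $\mathcal S$ be the Riemann surface of $\log w$, and for $r>0$ put
$$
\mathcal R=\{w\in\mathcal S:\ |w|<r\ \text{ or }\ -\pi<\arg w<0\}.
$$
We write $\|\cdot\|_K$ for the supremum norm on $K$.

**Lemma 2.** *Let $g$ be holomorphic on $\mathcal R$. Suppose that, on a neighborhood of each compact subset of $\mathcal R$, the functions $g_k$ are holomorphic for large $k$ and converge uniformly to $g$. Let $N_k\to\infty$ and*
$$
\psi_k(w)=w^{N_k}g_k^{(N_k)}(w)/N_k! .
$$
*Suppose that $\limsup_k\|\psi_k\|_B^{1/N_k}<1$ for a closed disc $B$ centered on the ray $\arg w=-\pi/2$. Then $g$ is single-valued on $0<|w|<r$ and extends holomorphically to $w=0$.*

**Proof.** Consider the connected open set
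$$
\mathcal D=\{|w|<r/2\}\cup\{-\pi<\arg w<0,\ |\operatorname{Re}w|<r/2\}\subset\mathcal S .
$$
After shrinking $B$, we may assume $B\subset\mathcal D$.

For $w\in\mathcal D$, the disc $|\zeta-w|<|w|$ lifts to $\mathcal R$. This is clear if $|w|<r/2$. Otherwise, each point of the disc with $\operatorname{Im}\zeta\ge0$ satisfies
$$
|\zeta|^2<2\operatorname{Re}(\zeta\bar w)\le2|\zeta|\,|\operatorname{Re}w|,
$$
and hence $|\zeta|<r$. Cauchy's estimate on discs of radius $\lambda|w|$, with $\lambda<1$ arbitrary, now gives $\limsup_k\|\psi_k\|_K^{1/N_k}\le1$ for every compact $K\subset\mathcal D$.

By the two-constants theorem (Ransford, 1995), for each such $K$ there are a compact $K'\subset\mathcal D$ and $\vartheta\in(0,1)$ with $\|\psi\|_K\le\|\psi\|_B^\vartheta\|\psi\|_{K'}^{1-\vartheta}$ for all $\psi$ holomorphic near $K'$. Therefore
$$
\limsup_k\|\psi_k\|_K^{1/N_k}<1\quad\text{for every compact }K\subset\mathcal D. \tag{9}
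$$

In particular, there is $\lambda<1$ such that $|\psi_k|\le\lambda^{N_k}$ for large $k$ on the arc $|\zeta|=r/4$, $0\le\arg\zeta\le2\pi$. Take any $w_0\in(0,r/4)$ with $\lambda(1+4w_0/r)<1$. Let the path $\Gamma$ run radially from $w_0$ to $r/4$, then along the arc, and then radially to $w_0e^{2\pi\mathrm i}$.

Fix an integer $l\ge0$, and write $N=N_k$. We integrate by parts $N-1$ times. The boundary terms vanish because $w_0-\zeta=0$ at both ends of $\Gamma$, and we obtain
$$
\int_\Gamma\frac{(w_0-\zeta)^l}{l!}\,g_k'(\zeta)\,d\zeta
=\frac{N!}{(N+l-1)!}\int_\Gamma\Big(\frac{w_0-\zeta}{\zeta}\Big)^{N-1}(w_0-\zeta)^l\,\psi_k(\zeta)\,\frac{d\zeta}\zeta .
$$
The prefactor is at most $N$. On the arc, the integrand decays geometrically by the choice of $w_0$. On the radial parts, it decays geometrically by (9), since $|w_0-\zeta|\le|\zeta|$ there. Letting $k\to\infty$ gives
$$
\int_\Gamma(w_0-\zeta)^l\,g'(\zeta)\,d\zeta=0\qquad(l\ge0).
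$$

For $l=0$, this says that $g(w_0e^{2\pi\mathrm i})=g(w_0)$ for all small $w_0>0$. By the identity theorem, $g$ is single-valued on the punctured disc. The radial parts of $\Gamma$ then cancel, so every polynomial multiple of $g'$ has zero integral around the circle. Thus the Laurent series of $g'$ has no negative powers, and neither has that of $g$. ∎

**Proof of Theorem 1.** Suppose that the claim fails along sequences $N_k\to\infty$ and $(x_k,u_k)\to(x,u)\in D\times\mathcal A$. Let $Y_k$ and $Y$ be the corresponding signals.

*Step 1: the singularities.* For $s=a\cos\theta$ with complex $\theta$,
$$
|s+a|+|s-a|=2a\cosh(\operatorname{Im}\theta),\qquad |s+a|-|s-a|=2a\cos(\operatorname{Re}\theta).
$$
By (3), $\rho_j(x\mp au)=m|s_j\pm a|$. Hence the preimages of $s_j$ and $\bar s_j$ are the points $\pm\theta_j\pm\mathrm ib_j$ modulo $2\pi$, where
$$
\cos\theta_j=\chi_j,\qquad \cosh b_j=\frac{\sigma_j}{am},\qquad 0<\theta_j<\pi,\quad b_j>0. \tag{10}
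$$
Let $b=\min_jb_j$ and $\mathcal I=\{j:b_j=b\}$. By (10), $\mathcal I$ is the set of indices that minimize $\sigma_j$.

The sum $|s+a|+|s-a|$ increases strictly along each slit, away from its tip. So $Y$ is holomorphic on an open set that contains the closed strip $|\operatorname{Im}\theta|\le b$, except for the points $\pm\theta_j\pm\mathrm ib$ modulo $2\pi$ with $j\in\mathcal I$. By A1.1, $Y_k\to Y$ uniformly on compact subsets of this open set.

*Step 2: an upper bound.* Let $\Theta\subset[0,\pi]$ be a compact set containing no $\theta_j$ with $j\in\mathcal I$. The closed discs of radius $b$ centered on $\Theta$ lie in the open set of Step 1. By compactness, so do the closed discs of some radius $b'>b$. Cauchy's estimate gives, for large $k$,
$$
\|Y_k^{(N_k)}\|_\Theta\le C\,N_k!\,(b')^{-N_k}. \tag{11}
$$

*Step 3: a lower bound.* We claim that
$$
\liminf_k\Big(\|Y_k^{(N_k)}\|_{L^2(0,\pi)}\big/N_k!\Big)^{1/N_k}\ge1/b. \tag{12}
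$$
Otherwise, for some $\beta>0$ and along a subsequence,
$$
\|Y_k^{(N_k)}\|_{L^2(0,\pi)}\le N_k!\,(b+4\beta)^{-N_k}.
$$

Split $Y_k=Y_k^-+Y_k^+$ into its negative and nonnegative Fourier modes, and split $Y$ in the same way. Uniform convergence on narrower strips gives $\sup_le^{b_0|l|}|\hat Y_{k,l}-\hat Y_l|\to0$ for each $b_0<b$. Hence $Y_k^-\to Y^-$ locally uniformly in $\operatorname{Im}\theta<b$, and $Y_k^+\to Y^+$ locally uniformly in $\operatorname{Im}\theta>-b$.

Fix $j\in\mathcal I$ and let $\tau=\theta_j+\mathrm ib$. Let $\tau_k\to\tau$ be the corresponding point for the pose $(x_k,u_k)$. Choose $r\in(0,b)$ small. Since $\sin\tau\ne0$, for $|w|<r$ and large $k$ we have
$$
\rho_j^2\big(x_k+a\cos(\tau_k+w)\,u_k\big)=w\,\kappa_k(w),
$$
where the $\kappa_k$ are holomorphic and zero-free and converge uniformly to a zero-free limit. For $i\ne j$, the corresponding values of $\rho_i^2$ avoid $(-\infty,0]$, because $\operatorname{Re}s_i\ne\operatorname{Re}s_j$.

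In A1.1, replace $2\log\rho_j$ by $\log w+\log\kappa_k(w)$, with the branch that agrees with the principal value at $w=-\mathrm ir/2$. This continues $Y_k(\tau_k+w)$ to $\{w\in\mathcal S:|w|<r\}$, and the continuations converge locally uniformly. Subtracting $Y_k^+(\tau_k+w)$ continues the functions
$$
g_k(w)=Y_k^-(\tau_k+w)
$$
to the same set. Thus $g_k$ converges on $\mathcal R$ as required in Lemma 2, and its limit $g$ continues $Y^-(\tau+w)$.

Let $B$ be the disc with center $-\mathrm i(b+2\beta)$ and radius $\beta$. On $B$ we have $|w|\le b+3\beta$ and, for large $k$, $\operatorname{Im}(\tau_k+w)\le-\beta/2$. The Cauchy–Schwarz inequality for the Fourier series, together with the evenness of $Y_k$, gives $\|g_k^{(N_k)}\|_B\le C\|Y_k^{(N_k)}\|_{L^2(0,\pi)}$. Therefore
$$
\|\psi_k\|_B\le C\Big(\frac{b+3\beta}{b+4\beta}\Big)^{N_k}.
$$
By Lemma 2, $Y^-$ extends holomorphically to $\tau$, and hence so does $Y$. The map $\theta\mapsto a\cos\theta$ is locally invertible at $\tau$, so the profile extends holomorphically to $\bar s_j$. This contradicts admissibility and proves (12).

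*Step 4: concentration.* By (11) and (12), the probability measures on $[0,\pi]$ with densities proportional to $(Y_k^{(N_k)})^2$ give vanishing mass to every set $\Theta$ of Step 2. By (7) and (10), the distance from $G_{N_k}(x_k,u_k)$ to $\operatorname{co}\{\chi_j(x,u):j\in\mathcal I\}$ tends to zero. The functions $\chi_j$ and $\sigma_j$ are continuous, so for large $k$ each $j\in\mathcal I$ satisfies $\sigma_j<\min_i\sigma_i+\epsilon$ at $(x_k,u_k)$. This contradicts the choice of the sequences. ∎

### 3.3 Stability Analysis

As $a\to0$, the velocity $c\chi_ju$ tends to
$$
f_j(t,x)=-\frac cm\,uu^\top\nabla\rho_j(x),\qquad u=u(t),
$$
which satisfies $\|f_j\|\le c$. For $\eta\ge0$, put
$$
\mathcal F_\eta(t,x)=\operatorname{co}\{f_j(t,x):\ \rho_j(x)\le\rho(x)+\eta\}.
$$
The role of the Lie bracket system is played by the inclusion
$$
\dot{\bar x}\in\mathcal F_0(t,\bar x). \tag{13}
$$
Its right-hand side is bounded and upper semicontinuous, with compact convex values. Solutions therefore exist for all $t\ge0$ (Filippov, 1988). For an exposed source $j$, let $\mathcal B_j$ be the set of initial points from which every solution of (13) converges to $p_j$.

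We call a $c$-Lipschitz curve $\xi$, defined on a time interval starting at $0$, an *$\eta$-solution* if
$$
\int\operatorname{dist}\big(\dot\xi,\mathcal F_\eta(t,\xi)\big)\,dt\le\eta
$$
over every subinterval of length at most $T$.

We first record a standard persistence of excitation estimate (cf. Morgan and Narendra, 1977). Write $\|x\|_M^2=x^\top Mx$.

**Lemma 3.** *Let $\gamma$ be measurable with $0<\gamma_-\le\gamma(t)\le\gamma_+$. Suppose that $\int\|d\|\,dt\le\eta$ over every interval of length at most $T$. Then the solutions of $\dot{\tilde x}=-\gamma\,uu^\top M\tilde x+d$ satisfy*
$$
\|\tilde x(t)\|_M\le\min\{1,\ C_0e^{-\mu(t-t_0)}\}\,\|\tilde x(t_0)\|_M+C_0\eta\qquad(t\ge t_0),
$$
*where $C_0,\mu>0$ depend only on $\gamma_\pm$, $M$ and $\Omega$.*

**Proof.** First let $d=0$. Then $\|\tilde x\|_M^2$ is nonincreasing. Over $[t_0,t_0+T]$ it drops by $2\Delta$, where $\Delta=\int\gamma\,(u^\top M\tilde x)^2dt$. On this interval, $\|\tilde x(t)-\tilde x(t_0)\|\le\sqrt{\gamma_+T\Delta}$. Since $\int uu^\top dt=(T/2)I$, the triangle inequality in $L^2$ gives
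$$
\sqrt{T/2}\,\|M\tilde x(t_0)\|\le\sqrt{\Delta/\gamma_-}+\|M\|\,T\sqrt{\gamma_+\Delta}.
$$
So $\|\tilde x\|_M^2$ loses a fixed fraction of its value in each period. Variation of constants gives the general case. ∎

**Theorem 2.** *Let A1.3 hold, and let $c,\Omega>0$ be arbitrary.*

*i) The sets $\mathcal B_j$ are open and disjoint, and their union has full Lebesgue measure in $\mathbb R^2$. The set $\mathcal B_j$ contains every ellipse $\{\rho_j\le R\}$, $R>h_j$, on which $\rho_j<\rho_i$ for all $i\ne j$.*

*ii) For each compact $K\subset\mathcal B_j$ there are $C,\mu,\eta_0>0$ such that every $\eta$-solution with $\eta\le\eta_0$ and $\operatorname{dist}(\xi(0),K)\le\eta_0$ satisfies, on its whole domain,*
$$
\|\xi(t)-p_j\|\le C\,(e^{-\mu t}+\eta).
$$

**Proof.** *Step 1: near a source.* Let $E$ be an ellipse as in i). One exists whenever $j$ is exposed. On a slightly larger ellipse $E'$, the differences $\rho_i-\rho_j$, $i\ne j$, have a positive lower bound. Hence $\mathcal F_\eta=\{f_j\}$ on $E'$ for small $\eta$.

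While an $\eta$-solution lies in $E'$, the error $\xi-p_j$ satisfies Lemma 3 with $\gamma=c/(m\rho_j(\xi))$. For small $\eta$, an $\eta$-solution that meets $E$ therefore never leaves $E'$, and it obeys the estimate of Lemma 3 from then on. Taking $\eta=0$ gives $E\subset\mathcal B_j$.

*Step 2: reaching the ellipse.* A locally uniform limit of $\eta_k$-solutions with $\eta_k\to0$ solves (13). To see this, write each velocity as a convex combination of the $f_i$ plus an error that tends to zero in $L^1_{\rm loc}$. Then pass to weak-$*$ limits of the weights. The limit weight of $f_i$ vanishes almost everywhere on the set of times where $\rho_i>\rho$.

It follows that there are $T_K,\eta_0>0$ such that every $\eta_0$-solution on $[0,T_K]$ that starts within $\eta_0$ of $K$ meets $E$. Otherwise, the Arzelà–Ascoli theorem would give a solution of (13) that starts in $K$ and never enters the interior of $E$. Together with Step 1 and the speed bound, this proves ii), after decreasing $\eta_0$. Taking $K$ to be a point shows that $\mathcal B_j$ is open. Disjointness is immediate. It remains to prove that the union has full measure.

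*Step 3: crossing between cells.* Each difference $\rho_i^2-\rho_j^2$, $i\ne j$, is affine and nonconstant, so it vanishes on a line. Let $\mathcal L$ be the union of these lines. Let $\Sigma$ be the set of pairs $(t,x)$ such that $x$ lies on one of the lines $L$, with unit normal $\mathsf n$, and one of the following holds:

- $x$ also lies on a different line;
- $\mathsf n^\top f_i(t,x)=0$ for some $i$.

The set $\Sigma$ is closed. In each plane $\mathbb R\times L$ it has zero area, because the analytic functions $(\mathsf n^\top u)\,u^\top M(x-p_i)$ do not vanish identically there.

Take $(t,x)\in(\mathbb R\times L)\setminus\Sigma$. Near $x$, let $i^+$ be the nearest source on the side to which $\mathsf n$ points, and let $i^-$ be the nearest source on the other side. If $i$ is any nearest source at $x$, then $\rho_i=\rho_{i^\pm}$ along $L$. At $x$, both $\nabla(\rho_{i^-}-\rho_i)$ and $\nabla(\rho_i-\rho_{i^+})$ are therefore nonnegative multiples of $\mathsf n$. Consequently,
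$$
\mathsf n^\top f_{i^-}\le\mathsf n^\top f_i\le\mathsf n^\top f_{i^+}. \tag{14}
$$

Suppose that a solution arrives at $(t,x)$ from the minus side, reversing $\mathsf n$ if necessary. Then $\mathsf n^\top f_{i^-}\ge0$, and the inequality is strict because $(t,x)\notin\Sigma$. By (14), all nearby velocities allowed by (13) have a positive normal component. So the solution crosses at once and continues uniquely, and no solution arrives at $(t,x)$ from the other side. The crossing multiplies the Jacobian determinant of the flow by $\mathsf n^\top f_{i^+}/\mathsf n^\top f_{i^-}\ge1$. Crossings cannot accumulate at a point outside $\Sigma$, since all crossings near such a point have the same direction.

Thus, for $x_0\notin\mathcal L$, the solution $\Phi_t(x_0)$ is unique up to the first time $t_*(x_0)\in(0,\infty]$ at which its graph meets $\Sigma$. It meets $\mathcal L$ only finitely often on compact subintervals of $[0,t_*)$. By transversality, the set
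$$
W=\{(t,x_0):\ x_0\notin\mathcal L,\ 0<t<t_*(x_0),\ \Phi_t(x_0)\notin\mathcal L\}
$$
is open. On $W$, the map $(t,x_0)\mapsto(t,\Phi_t(x_0))$ is smooth and injective. Its Jacobian is at least $e^{-C_1t}$, where $C_1$ bounds all $|\operatorname{div}f_i|$.

*Step 4: almost every solution avoids $\Sigma$.* We use a volume argument in the manner of Aizenman (1978). Fix $R>1$, and let $S$ be the set of $x_0\notin\mathcal L$ with $\|x_0\|\le R$ and $1/R\le t_*(x_0)\le R$.

The part of $\Sigma$ with $0\le t\le R$ and $\|x\|\le(1+c)R$ is a compact set of zero area in finitely many planes. Its open $(1+c)\epsilon$-neighborhood therefore has volume $o(\epsilon)$ as $\epsilon\to0$. By Step 3, the preimage of this neighborhood in $W\cap\{t<R\}$ also has volume $o(\epsilon)$.

For $x_0\in S$ and $\epsilon<1/R$, this preimage contains $(t,x_0)$ for almost every $t\in(t_*-\epsilon,t_*)$. By Fubini's theorem, the outer measure of $S$ is at most $o(\epsilon)/\epsilon$, so it is zero. Since $R$ is arbitrary, $t_*=\infty$ for almost every $x_0$.

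*Step 5: convergence.* Let $t_*(x_0)=\infty$. Between crossings,
$$
\frac d{dt}\rho(\bar x)=-\frac mc\,\|\dot{\bar x}\|^2 .
$$
So $\bar x$ is bounded and $\dot{\bar x}\in L^2(0,\infty)$. Along a subsequence of integers $k$, the curves $\bar x(kT+\cdot)$ then converge uniformly on $[0,T]$ to a constant $x_\infty$. For large $k$, their velocity at almost every time equals a single $f_j$, where $j$ is a nearest source at $x_\infty$. Hence
$$
\int_0^T\ \min_{j:\ \rho_j(x_\infty)=\rho(x_\infty)}\|f_j(t,x_\infty)\|^2\,dt=0 .
$$
If $x_\infty\ne p_j$, then $f_j(\cdot,x_\infty)$ has only finitely many zeros in $[0,T]$. Therefore $x_\infty=p_j$ for some nearest source $j$, and this source is exposed by A1.3. By Step 1, $\bar x(t)\to p_j$. The solution is unique, so $x_0\in\mathcal B_j$. ∎

We now state the main result.

**Theorem 3.** *Let Assumption 1 hold, let $c,\Omega>0$, and let $K\subset\mathcal B_j$ be compact. There are $C,\mu>0$, depending only on $c,\Omega,K,M$ and the source locations $(p_i,h_i)$, with the following property. For every $\delta>0$,*
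$$
\exists a^*>0\ \ \forall a\in(0,a^*]\ \ \exists N^*\ \ \forall N\ge N^*\ \ \exists\Lambda^*\ \ \forall\Lambda\ge\Lambda^*\ \ \exists\,\omega^*,\nu^*>0
$$
*such that, whenever $\omega\ge\omega^*$, $|\nu(t)|\le\nu^*$ and $x(0)\in K$, the solution of (1), (5) satisfies*
$$
\|x(t)-p_j\|\le Ce^{-\mu t}+\delta\qquad\text{for all }t\ge0. \tag{15}
$$

**Proof.** Take $C,\mu,\eta_0$ from Theorem 2, and put $\eta=\min\{1,\eta_0,\delta/(2C)\}$. Choose $\epsilon>0$ with $2\epsilon\le\eta$ and $4c(T+1)\epsilon\le\eta$. Let $D$ be the closed disc with center $p_j$ and radius $2C+1$. We choose the parameters so that the center $\xi$ is an $\eta$-solution as long as it stays in $D$.

*Step 1: the amplitude.* The function $\rho_i$ is convex and $m$-Lipschitz along $u$. Hence $\rho_i\le\sigma_i\le\rho_i+am$. Also, $c\chi_iu=(\rho_i/\sigma_i)f_i$ by (8), and $\rho_i\ge h_i$. For all small $a$, and for all $i$, $x$ and $u$, we therefore have
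$$
0\le\sigma_i-\rho_i\le\epsilon,\qquad\|c\chi_iu-f_i\|\le c\epsilon,\qquad 4a/3\le\min\{\eta_0,\delta/2\}.
$$

*Step 2: the order.* By A1.2, there is a compact set $\mathcal A$ of admissible headings such that $u(t)\notin\mathcal A$ for a total time of at most $\epsilon$ in each period. The indices selected in Theorem 1 satisfy $\rho_i\le\rho+2\epsilon$, by Step 1. So for all large $N$,
$$
\operatorname{dist}\big(cG_N(x,u)\,u,\ \mathcal F_\eta(t,x)\big)\le2c\epsilon\qquad\big(x\in D,\ u=u(t)\in\mathcal A\big). \tag{16}
$$

*Step 3: the filter bandwidth.* In the time $\theta=\omega t$, the transfer function from $y_0$ to $z$ is $H(s)=(\Lambda s/(s+\Lambda))^N$. Let $Z(\theta;x,u)$ be its periodic response to $Y$. For real $l$, we have $|H(\mathrm il)-(\mathrm il)^N|\le N|l|^{N+1}/\Lambda$. Parseval's identity gives
$$
\|Z-Y^{(N)}\|_{L^2(0,2\pi)}\le\frac N\Lambda\,\|Y^{(N+1)}\|_{L^2(0,2\pi)} .
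$$
Let $\langle\cdot\rangle$ denote the mean over a period in $\theta$. The function $(Y^{(N)})^2$ is even, and its mean has a positive minimum on $D\times\mathcal A$. Hence, for all large $\Lambda$, $\langle Z^2\rangle$ is bounded away from zero on $D\times\mathcal A$, and on this set
$$
\left|\frac{\langle Z^2\cos\theta\rangle}{\langle Z^2\rangle}-G_N\right|\le\epsilon. \tag{17}
$$

*Step 4: the frequency and the noise.* Fix $a,N,\Lambda$. Suppose that $\xi$ stays in $D$ on $[0,t]$ and that $\nu^*\le1$. The constants below do not depend on $t$ or $\omega$. By (6), for $0\le t'\le t$,
$$
x(t')=\xi(t)+a\cos(\omega t')\,u(t)+O\big(t-t'+\omega^{-1}\big).
$$
The impulse response of $H$ is a Dirac mass plus a function bounded by a multiple of $e^{-\Lambda\theta/2}$. Since $J$ is Lipschitz on bounded sets, convolution with this response gives
$$
z(t)=Z\big(\omega t;\xi(t),u(t)\big)+O\big(\omega^{-1}+\nu^*+e^{-\Lambda\omega t/2}\big).
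$$
The function $Z$ is bounded and Lipschitz in $(x,u)$ on $D\times S^1$.

Now use
$$
Q(t)=e^{-\sqrt\omega t}+\int_0^t\sqrt\omega\,e^{-\sqrt\omega(t-t')}z(t')^2\,dt' .
$$
Replacing $z(t')$ by $Z(\omega t';\xi(t),u(t))$ changes the integral by $O(\omega^{-1/2}+\nu^*)$. As a function of $t'$, the zero-mean part of $Z^2$ has a primitive of size $O(\omega^{-1})$. Integration by parts shows that this part contributes $O(\omega^{-1/2})$. The same argument applies to $P$, and so
$$
(P,Q)=\big(\langle Z^2\cos\theta\rangle,\ \langle Z^2\rangle\big)+O\big(\omega^{-1/2}+\nu^*+e^{-\sqrt\omega t}\big),
$$
with the means evaluated at $(\xi(t),u(t))$. By (17), for large $\omega$ and small $\nu^*$,
$$
|P/Q-G_N(\xi,u)|\le2\epsilon\qquad\big(t\ge\epsilon,\ u(t)\in\mathcal A\big). \tag{18}
$$

*Step 5: conclusion.* By (6), (16) and (18), the distance from $\dot\xi$ to $\mathcal F_\eta(t,\xi)$ is at most $4c\epsilon$ when $t\ge\epsilon$ and $u(t)\in\mathcal A$. At the remaining times it is at most $2c$, and these times have measure at most $2\epsilon$ in any period. Its integral over a period is thus at most $4c(T+1)\epsilon\le\eta$.

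So $\xi$ is an $\eta$-solution while it stays in $D$, and it starts within $\eta_0$ of $K$. Theorem 2 gives
$$
\|\xi(t)-p_j\|\le C(e^{-\mu t}+\eta)\le2C .
$$
Hence $\xi$ never reaches the boundary of $D$, and the estimate holds for all $t\ge0$. Since $C\eta\le\delta/2$ and $\|q\|\le\delta/2$, (15) follows. ∎

**Remark 3.** The basins $\mathcal B_j$ and the constants $C,\mu,a^*$ do not depend on $F$. They are unaffected by the strength or sign of a source, by the background, and by the number and flatness of the extrema of $J$. In particular, an arbitrarily weak exposed source has the same basin as a strong source at the same location. A weaker source may, however, need a higher filter order and a more accurate sensor.

### 3.4 Tuning Control Parameters

The parameters $c$ and $\Omega$ set the transient, and no relation between them is required. For $M=I$, the linearization of (13) at an exposed source is time-invariant in the frame of the vehicle. Its characteristic polynomial is $s^2+(c/h_j)s+\Omega^2$, so its decay rate is $c/(2h_j)$ when $c<2h_j\Omega$. By (6), $c$ also bounds the update rate, however large the measured signal is.

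The remaining parameters are chosen in the order of Theorem 3. The amplitude $a$ sets the residual oscillation. The order $N$ must let the nearest source dominate the others and the background. The bandwidth $\Lambda$ must let the cascade act as a differentiator. Finally, $\omega$ separates the dither from the motion of its center. The thresholds $N^*,\Lambda^*,\omega^*$ depend on the field, as the frequency threshold does in Lie bracket ESC.

## 4. Analytical Results for Light Source Seeking

### 4.1 A Flat Extremum without a Source

Place six equal inverse-square lamps at height $1$ above the vertices of a regular hexagon inscribed in the unit circle. Take $M=I$ and $J=-\sum_j\rho_j^{-2}$. This is a maximally flat arrangement of the kind used for uniform illumination (Moreno et al., 2006).

By sixfold symmetry, the Taylor polynomial of $J$ of degree five is rotation invariant. It therefore agrees with that of the circular mean of $J$, which is $-6(4+\|x\|^4)^{-1/2}$. Thus
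$$
J(x)=-3+\tfrac38\|x\|^4+O(\|x\|^6).
$$
System (2) becomes $\dot{\bar x}=-9k\,uu^\top\bar x+O(\|\bar x\|^3)$. By Lemma 3 and linearization, its origin is locally exponentially stable. The third-order system thus finds the quartic minimum, as intended, but this minimum is at horizontal distance $1$ from every lamp. No $p_j$ is even a critical point of $J$, because each of the other five lamps contributes a positive radial derivative there.

This field satisfies Assumption 1, and all six lamps are exposed. By Theorems 2 and 3, from almost every initial position, a suitably tuned law (5) brings the vehicle to any prescribed neighborhood of one of the points $p_j$ and keeps it there.

### 4.2 Accuracy versus Filter Order

For inverse-square sources, the local accuracy can be quantified at a fixed dither amplitude.

**Proposition 1.** *Let $J=J_0+\sum_iA_i\rho_i^{-2}$, with $J_0$ entire and constants $A_i\ne0$. Fix $a,c,\Omega>0$ and an ellipse $E=\{\rho_j\le R\}$, $R>h_j$, on which $\sigma_j<\sigma_i$ for all $i\ne j$ and all headings. There are $C,\mu>0$ and $\lambda\in(0,1)$ such that the following holds for all large $N$. If first $\Lambda$, and then $\omega$ and $1/\nu^*$, are large enough, every solution with $\xi(0)\in E$ and $|\nu|\le\nu^*$ satisfies*
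$$
\|\xi(t)-p_j\|\le C\,(e^{-\mu t}+\lambda^N)\qquad(t\ge0).
$$

**Proof.** The hypothesis persists on a slightly larger ellipse $E'$. All estimates below are uniform on the compact set $E'\times S^1$.

The function $Y$ is meromorphic, with simple poles at $\tau=\theta_j+\mathrm ib$ and $\bar\tau$, where $b=b_j$. By (10), there is $\beta>0$ such that all other poles are farther than $b'=(1+\beta)b$ from $[0,\pi]$. We decrease $\beta$ so that $|\tau-\theta|\ge b'$ for real $\theta\notin[0,\pi]$.

Subtract the two principal parts and apply Cauchy's estimate. This gives, on $[0,\pi]$,
$$
\frac{Y^{(N)}(\theta)}{N!}=2\operatorname{Re}\frac{\alpha}{(\tau-\theta)^{N+1}}+O\big((b')^{-N}\big),
$$
where $|\alpha|$ is bounded above and away from zero. For $\varphi=1$ and for $\varphi=\cos\theta$, it follows that
$$
\int_0^\pi\Big(\frac{Y^{(N)}}{N!}\Big)^2\varphi\,d\theta
=2|\alpha|^2\!\int_{\mathbb R}\frac{\varphi\,d\theta}{|\tau-\theta|^{2N+2}}
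+2\operatorname{Re}\!\int_{\mathbb R}\frac{\alpha^2\varphi\,d\theta}{(\tau-\theta)^{2N+2}}+O\big((bb')^{-N}\big).
$$
Moving the contour down by $\beta b$ shows that the second integral is $O((b')^{-2N})$. For $\varphi=1$, the first integral is at least a positive multiple of $N^{-1/2}b^{-2N}$. Its kernel is even about $\theta_j$ and concentrates there as $N\to\infty$. Hence, for any fixed $\lambda\in(1/(1+\beta),1)$,
$$
G_N=\varkappa_N\,\chi_j+O(\lambda^N),\qquad\text{with }\varkappa_N\to1\text{ uniformly}.
$$

The denominator of $G_N$ is now positive for every heading. Steps 3 and 4 of the proof of Theorem 3 therefore apply on $E'\times S^1$, with $\epsilon=\lambda^N$. By (6) and (8), while $\xi\in E'$ the error $\xi-p_j$ satisfies Lemma 3 with $\gamma=c\varkappa_N/(m\sigma_j)$ and $\eta=O(\lambda^N)$. For large $N$, the center never leaves $E'$, and the claim follows. ∎

Thus, in this setting, $O(\log(1/\delta))$ filters place the center of oscillation within $\delta$ of the point beneath the source.

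### 4.3 Response to Noise

The noise margin $\nu^*$ in Theorem 3 does not shrink as $\omega$ grows. It does depend on the field, and it can be very small, because (5) amplifies high harmonics.

No controller confined to a bounded workspace can have a noise margin that is uniform over the class (4). Indeed, take two such fields with disjoint sets of ground points. By the Weierstrass theorem, adding a polynomial to the second field makes it as close as desired to the first on the workspace. This does not change its sources. An arbitrarily small noise can then make the two measurement records identical.

### 4.4 Summary of Limitations

The results concern point sources off the plane of motion, and only exposed sources are reached. Extended sources and general non-analytic backgrounds are not covered. Polynomial costs have no sources in the sense of A1.2, so Theorem 3 does not contain the results of Palanikumar et al. (2025). The tuning thresholds are not explicit. No simulations or hardware experiments are reported.

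## 5. Conclusion and future work

For fields that satisfy Assumption 1, the high harmonics generated by a dithering unicycle reveal the direction of the nearest point source. A cascade of high-pass filters, a square and a normalized demodulator extract this direction. With field-dependent tuning, the closed loop converges practically exponentially to the point beneath a source from almost every initial position. The basins and the rate are set by the gains and the geometry, and the target need not be an extremum of the field.

Open questions include the best accuracy attainable at a given noise level, the treatment of sources that are not exposed, and the filter orders that a physical robot can support.
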